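\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sW}{\mathsf{W}}

\title{Well-Posedness of Gaussian Interpolation Flows by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

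\begin{document}
\maketitle

\begin{abstract}
Gao, Huang and Jiao proved that, for three classes of target distributions, a Gaussian interpolation flow exists on the closed time interval, is unique, and has the prescribed marginals. Their proof bounds the Jacobian of the velocity field one class at a time. We give a short proof that needs no such bound. After a change of scale and time, the interpolant and its derivative are a rotation of the pair formed by the noise and the data. In all three classes the density of this pair lies between two isotropic Gaussian functions, and rotations preserve these bounds. The velocity field of the rotation is then $C^1$ by dominated convergence and grows at most linearly by Jensen's inequality. Textbook theory of ordinary differential equations finishes the proof. The argument uses no convexity and only one derivative of the target density, so it proves a more general theorem.
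\end{abstract}

\section{Introduction}

Many generative models turn noise into data by solving an ordinary differential equation (ODE). Probability flows of diffusion models \citep{song2021}, rectified flows \citep{liu2023}, flow matching \citep{lipman2023} and stochastic interpolants \citep{albergo2023} share one construction. A Gaussian vector $\sZ$ is joined to an independent data vector $\sY$ by a path $\sX_t=a_t\sZ+b_t\sY$, and the ODE is driven by the conditional mean of $\dot\sX_t$ given $\sX_t$. The construction is justified once the ODE is known to have a unique solution with the same marginals as $\sX_t$.

\citet{gao2024} call this solution a Gaussian interpolation flow (GIF). Their main theorem establishes its well-posedness on all of $[0,1]$ for three classes of targets: Gaussian mixtures with bounded centers and, under a bounded log-Hessian, strongly log-concave measures and log-Lipschitz perturbations of the Gaussian. They write the Jacobian of the velocity field in terms of a posterior covariance, with coefficients that are singular at $t=1$. They then bound it using the Brascamp--Lieb and Cram\'er--Rao inequalities, a computation for mixtures, and the semigroup Hessian estimates of \citet{fathi2024}. In the log-Lipschitz case, different bounds are joined at an intermediate time. The marginals are identified by the representation theorem for the continuity equation \citep{ambrosio2014}.

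We show that all of these steps can be avoided. The singular coefficients arise because the set $\{(z,y):a_tz+b_ty=x\}$, on which one conditions, is parametrized by $y$. This parametrization breaks down when $a_t=0$. In orthonormal coordinates on the same set nothing degenerates, and crude upper and lower bounds on the density are enough.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,thick,rounded corners,align=center,font=\footnotesize,inner sep=5pt}]
\node[box] (A) at (0,0) {Gaussian envelope\\(Lemma \ref{lm:envelope})};
\node[box] (B) at (4.8,0) {$C^1$ field of linear growth\\(Proposition \ref{prop:growth})};
\node[box] (C) at (9.6,0) {Well-posedness\\(Theorem \ref{thm:main})};
\node[box] (D) at (9.6,-1.8) {Transport of marginals\\(Lemma \ref{lm:transport})};
\draw[->,thick] (A)--(B);
\draw[->,thick] (B)--(C);
\draw[->,thick] (D)--(C);
\end{tikzpicture}
\caption{The steps in the proof of the main theorem.}
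\label{fig:roadmap}
\end{figure}

\subsection{Main contributions}

Figure \ref{fig:roadmap} shows the whole argument.
\begin{itemize}
\item In Sections \ref{sec:gif} and \ref{sec:growth}, we replace the Jacobian bounds by one application of Jensen's inequality. It covers the three classes, both endpoints and both directions of time together.
\item In Section \ref{sec:wp}, we obtain the well-posedness theorem of \citet{gao2024} for every schedule they allow and every initial point, with the ODE satisfied classically at $t=0$ and $t=1$. Our hypothesis on the target is strictly weaker than theirs. We also cover time reversal and bounded targets.
\item As a supplement, which the main proof does not use, we derive the global Lipschitz continuity of the velocity field and of the flow maps from one integration by parts. The constants depend on the dimension, whereas those of \citet{gao2024} do not.
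\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\gamma_{d,\sigma^2}$ for $N(0,\sigma^2\Id)$, and $\varphi$ for the density of $\gamma_d:=\gamma_{d,1}$. The image of a measure $\mu$ under a map $T$ is $T_\#\mu$. Derivatives at the ends of an interval are one-sided. The letter $C$ denotes finite constants that may depend on the target and the dimension.

\subsection{Assumptions}

The first two assumptions on the target $\nu$ are those of \citet{gao2024}, with their definitions written out. When $\nu$ has a density, we denote it by $p=e^{-U}$.

\begin{assumption}\label{as:basic}
The measure $\nu$ has a Lebesgue density, and $\int\|y\|^2\,\nu(\diff y)<\infty$.
\end{assumption}

\begin{assumption}\label{as:geom}
At least one of the following holds.
\begin{itemize}
\item[(i)] $U\in C^2(\R^d)$ and $\kappa\Id\preceq\nabla^2U\preceq\beta\Id$ with $\kappa,\beta>0$.
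\item[(ii)] The support of $\nu$ is convex and bounded, and on it $U$ is $C^2$ with $\nabla^2U\succeq\kappa\Id$, $\kappa\in\R$.
\item[(iii)] $\nu=\gamma_{d,\sigma^2}*\rho$, where $\sigma>0$ and the probability measure $\rho$ has bounded support.
\item[(iv)] $U\in C^2(\R^d)$, $\kappa\Id\preceq\nabla^2U\preceq\beta\Id$ with $\kappa\le0<\beta$, and $\log(p/\varphi)$ is Lipschitz.
\end{itemize}
\end{assumption}

Our proof uses only the following consequence of (i), (iii) or (iv).

\begin{assumption}[Gaussian envelope]\label{as:env}
The measure $\nu$ has a density $p\in C^1(\R^d)$, and there is $A>0$ such that
\[
p(y)\ge e^{-A(1+\|y\|^2)},\qquad p(y)+\|\nabla p(y)\|\le Ae^{-\|y\|^2/A},\qquad y\in\R^d.
\]
\end{assumption}

\begin{lemma}\label{lm:envelope}
Each of the conditions (i), (iii) and (iv) in Assumption \ref{as:geom} implies Assumption \ref{as:env}.
\end{lemma}

The converse fails. On $\R$, the density proportional to $\exp(-y^2/2+\sin(y^2))$ satisfies Assumption \ref{as:env}, although $U''$ is unbounded both above and below.

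\subsection{Flows of regular vector fields}

Let $I$ be a compact interval. We call $F:I\times\R^d\to\R^d$ \emph{regular} if it is $C^1$ and $\|F(t,x)\|\le C(1+\|x\|)$. Beyond calculus and basic probability, we quote only the following textbook fact \citep[Chapters II, III and V]{hartman2002}.

\begin{lemma}[Cauchy--Lipschitz]\label{lm:ode}
Let $F$ be regular. For each $(s,x)\in I\times\R^d$, the problem $\dot x_t=F(t,x_t)$, $x_s=x$, has exactly one solution $t\mapsto\Phi_{s,t}(x)$ on $I$. The map $(s,t,x)\mapsto\Phi_{s,t}(x)$ is $C^1$, and $\Phi_{t,\tau}\circ\Phi_{s,t}=\Phi_{s,\tau}$. In particular, $\Phi_{s,t}$ is a $C^1$ diffeomorphism of $\R^d$ with inverse $\Phi_{t,s}$.
\end{lemma}

The marginals will be identified by a classical duality argument, which we include in Appendix \ref{app:prelim}.

\begin{lemma}[Transport of marginals]\label{lm:transport}
Let $(\xi_t)_{t\in I}$ be a process in $\R^d$ with $C^1$ paths and $\E\sup_t\|\dot\xi_t\|<\infty$. Suppose that $F$ is regular and $F(t,\xi_t)=\E[\dot\xi_t\mid\xi_t]$ for each $t$. Then $\Phi_{s,\tau}(\xi_s)$ has the law of $\xi_\tau$ for all $s,\tau\in I$.
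\end{lemma}

\section{Gaussian interpolation flows as rotations}\label{sec:gif}

We use the schedules of \citet{gao2024}. Thus $a$ is nonincreasing, $b$ is nondecreasing, and
\begin{equation}\label{eq:schedule}
\begin{gathered}
a_t>0\ \text{ on }[0,1),\qquad b_t>0\ \text{ on }(0,1],\qquad b_0\ge0,\qquad a_1=0,\qquad b_1=1,\\
a,b\in C^2([0,1)),\qquad a^2,b\in C^1([0,1]).
\end{gathered}
\end{equation}
The derivative $\dot a_t$ may be unbounded, as it is for the F\"ollmer schedule $a_t=\sqrt{1-t^2}$, $b_t=t$. Take independent $\sZ\sim\gamma_d$ and $\sY\sim\nu$, and set $\sX_t:=a_t\sZ+b_t\sY$ and $\mu:=\Law(\sX_0)$. The velocity field is
\begin{equation}\label{eq:v}
\begin{gathered}
v(t,x):=\E[\dot a_t\sZ+\dot b_t\sY\mid\sX_t=x],\qquad 0<t<1,\\
v(0,x):=\lim_{t\downarrow0}v(t,x),\qquad v(1,x):=\lim_{t\uparrow1}v(t,x).
\end{gathered}
\end{equation}
The conditional expectation is the version given by Bayes' formula, which is continuous in $x$. It is the only continuous version, since $\sX_t$ has a positive density.

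\begin{definition}[Gaussian interpolation flow]
A GIF is a family of $C^1$ curves $t\mapsto X_t(x)$, indexed by $x\in\R^d$, such that
\begin{equation}\label{eq:ivp}
\frac{\diff}{\diff t}X_t(x)=v(t,X_t(x)),\qquad X_0(x)=x.
\end{equation}
\end{definition}

Write the schedule in polar coordinates, $(a_t,b_t)=c_t(\cos\theta_t,\sin\theta_t)$, and put
\begin{equation}\label{eq:polar}
c_t=\sqrt{a_t^2+b_t^2},\qquad \theta_t=\arcsin\frac{b_t}{c_t},\qquad \eta_t:=\frac{\diff}{\diff t}\frac{b_t}{c_t}.
\end{equation}
By \eqref{eq:schedule}, $c$ is positive and $C^1$ on $[0,1]$, and $\theta$ and $\eta$ are continuous there. On $[0,1)$ we have $0\le\theta_t<\pi/2$, the functions $c$ and $\theta$ are $C^2$, and $\dot\theta_t=\eta_t/\cos\theta_t$.

Now rotate the pair $(\sZ,\sY)$ through an angle $\theta$:
\[
\sS_\theta:=\sZ\cos\theta+\sY\sin\theta,\qquad \sW_\theta:=-\sZ\sin\theta+\sY\cos\theta .
\]
Then $\sX_t=c_t\sS_{\theta_t}$ and $\partial_\theta\sS_\theta=\sW_\theta$. Rotations preserve Lebesgue measure, so $(\sS_\theta,\sW_\theta)$ has the density
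\begin{equation}\label{eq:q}
q(\theta,x,w):=\varphi(z)\,p(y),\qquad z=x\cos\theta-w\sin\theta,\quad y=x\sin\theta+w\cos\theta .
\end{equation}
The velocity field of the rotation is therefore
\begin{equation}\label{eq:u}
u(\theta,x):=\frac{\int w\,q(\theta,x,w)\,\diff w}{\int q(\theta,x,w)\,\diff w}=\E[\sW_\theta\mid\sS_\theta=x].
\end{equation}

\section{A growth estimate for the velocity field}\label{sec:growth}

Formula \eqref{eq:u} divides by neither $\cos\theta$ nor $\sin\theta$, so the angles $0$ and $\pi/2$ need no special treatment. Moreover, $\|z\|^2+\|y\|^2=\|x\|^2+\|w\|^2$. Hence Assumption \ref{as:env} gives Gaussian bounds on $q$ that do not depend on $\theta$. They yield the only estimate needed for well-posedness.

\begin{proposition}\label{prop:growth}
Under Assumption \ref{as:env}, the field $u$ is $C^1$ on $\R\times\R^d$, and for all $\theta$ and $x$,
\[
\|u(\theta,x)\|\le C(1+\|x\|),\qquad u(\pi/2,x)=0 .
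\]
\end{proposition}

\section{Well-posedness and Lipschitz flow maps}\label{sec:wp}

The flow of $u$, rescaled and run with the clock $\theta_t$, is the GIF.

\begin{theorem}[Well-posedness]\label{thm:main}
Let $\nu$ satisfy Assumption \ref{as:basic} and one of the conditions (i), (iii), (iv) of Assumption \ref{as:geom}. More generally, let it satisfy Assumption \ref{as:env}. Then the limits in \eqref{eq:v} exist, and $v$ is continuous on $[0,1]\times\R^d$. For every $x\in\R^d$, problem \eqref{eq:ivp} has exactly one solution on $[0,1]$. Each $X_t$ is a $C^1$ diffeomorphism of $\R^d$, and
\[
(X_t)_\#\mu=\Law(a_t\sZ+b_t\sY),\qquad 0\le t\le1 .
\]
\end{theorem}

In case (ii), \citet{gao2024} stop the flow before time $1$. That statement needs no rotation, and its standard proof is included for completeness.

\begin{theorem}[Bounded targets]\label{thm:bounded}
Let $\nu$ have bounded support, as it does under Assumption \ref{as:geom}-(ii), and let $0<T<1$. For every $x\in\R^d$, problem \eqref{eq:ivp} has exactly one solution on $[0,T]$. For $t\le T$, the map $X_t$ is a $C^1$ diffeomorphism of $\R^d$ and $(X_t)_\#\mu=\Law(\sX_t)$.
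\end{theorem}

\begin{corollary}[Time reversal]\label{cor:reverse}
Take $T=1$ in the setting of Theorem \ref{thm:main}, or $T<1$ in that of Theorem \ref{thm:bounded}. The only solution of
\[
\frac{\diff}{\diff t}X^*_t(x)=-v(1-t,X_t^*(x)),\qquad X^*_{1-T}(x)=x,\qquad t\in[1-T,1],
\]
is $X_t^*=X_{1-t}\circ X_T^{-1}$. This map carries $\Law(\sX_T)$ to $\Law(\sX_{1-t})$, and $X_1^*=X_T^{-1}$.
\end{corollary}

\begin{remark}
Thus $X_t^*$ inverts the flow from time $1-t$ to time $T$. The identity $X_t^*=X_t^{-1}$ in \citet{gao2024} should be read in this sense.
\end{remark}

Global Lipschitz bounds play no part in the results above. The same coordinates give them quickly when they are wanted.

\begin{proposition}[Lipschitz continuity]\label{prop:lip}
Under Assumption \ref{as:geom}-(i), (iii) or (iv), there is $\Lambda<\infty$ such that
\[
\|\nabla_xu(\theta,x)\|\le\Lambda\sin\theta\cos\theta,\qquad 0\le\theta\le\pi/2,\quad x\in\R^d.
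\]
Consequently $v(t,\cdot)$ is Lipschitz uniformly in $t\in[0,1]$. The maps $X_t$ and $X_t^{-1}$ are Lipschitz with constants $(c_t/c_0)e^{\Lambda/2}$ and $(c_0/c_t)e^{\Lambda/2}$, respectively.
\end{proposition}

\section{Applications to generative modeling}

Under the hypotheses of Proposition \ref{prop:lip}, the encoder $X_1^*$ and the decoder $X_1$ are Lipschitz and inverse to each other. If $\widetilde X$ is the flow of a second such target, then $X_1\circ\widetilde X_1^*\circ\widetilde X_1\circ X_1^*$ is the identity. These are the auto-encoding and cycle consistency properties of \citet{gao2024}. Stability under Gaussian initialization also follows. Coupling $a_0\sZ$ with $a_0\sZ+b_0\sY$ gives, in the quadratic Wasserstein distance,
\[
W_2\big((X_1)_\#\gamma_{d,a_0^2},\,\nu\big)\le \mathrm{Lip}(X_1)\,b_0\,(\E\|\sY\|^2)^{1/2}.
\]

\section{Related work}

One line of work controls the flow through the log-Hessian of the smoothed target. The shortest treatment of this kind that we know to cover all three classes is that of \citet{brigati2024}. They bound the posterior covariance by combining the Brascamp--Lieb inequality with a Wasserstein perturbation estimate. Their two-sided bound degenerates as the noise vanishes, and their transport map is obtained as a limit. \citet{stephanovitch2026} proves dimension-free estimates for H\"older perturbations, and \citet{iske2026} deduce bi-Lipschitz flow maps from a uniformly Lipschitz score. These works give quantitative information that our proof does not.

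A second line replaces global Lipschitz continuity by local regularity and a growth bound, and we borrow this strategy. \citet{bansal2024} use it for rectified flows. \citet{wan2025} prove well-posedness on $[0,1)$ for all targets with a finite second moment, by an analysis of the posterior mean and covariance and the theory of the continuity equation. For their schedules this contains Theorem \ref{thm:bounded}. They treat convergence as $t\to1$ by a separate analysis under further assumptions. The closest precedent for \eqref{eq:u} is \citet[Lemma 1]{mena2025}, who write the rectified flow velocity as a ratio of integrals over the displacement $\sY-\sZ$. For densities of full support, their well-posedness result assumes log-concavity and log-H\"older continuity.

The individual devices we use are known. The trigonometric parametrization appears in \citet{salimans2022} and \citet{albergo2023}. For the reduction of other schedules to it, see \citet[Section 6.3]{lai2025}. Rotating a pair of independent vectors is familiar from the Maurey--Pisier argument \citep{pisier1986}, and \citet{holderrieth2024} build generative flows from this phase-space rotation. Bounds on a posterior mean in terms of a lower bound on the marginal density occur in \citet{jiang2009} and \citet{polyanskiy2016}. Lemma \ref{lm:transport} is the duality method for transport equations \citep[Section 8.1]{ambrosio2008}, and the second-moment bound in Appendix \ref{app:lip} is standard for dissipative potentials. Our contribution is the observation that a Gaussian envelope survives the rotation and is enough, by itself, for well-posedness on the closed interval.

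\section{Conclusions and discussion}

The well-posedness theorem for GIFs follows from the size of the target density and of its gradient. Curvature assumptions become relevant only when one asks for global Lipschitz constants. We have not rederived the explicit dimension-free constants that \citet{gao2024} obtain in separate propositions. For those, variance inequalities remain the appropriate tool.

\appendix
\bigskip
\noindent\textbf{\large Appendix}

\medskip\noindent
Appendices \ref{app:prelim}--\ref{app:wp} contain the complete proof of well-posedness. Appendix \ref{app:lip} proves the supplement on Lipschitz continuity.

\section{Proofs of Lemmas \ref{lm:envelope} and \ref{lm:transport}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lm:envelope}]
It suffices to show that $U\in C^1(\R^d)$ and that, for some $\varepsilon>0$,
\begin{equation}\label{eq:U}
U(y)\ge\varepsilon\|y\|^2-C,\qquad \|\nabla U(y)\|\le C(1+\|y\|).
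\end{equation}
Indeed, the second bound integrates to $U(y)\le C(1+\|y\|^2)$, and $p+\|\nabla p\|=(1+\|\nabla U\|)e^{-U}$. In case (i), \eqref{eq:U} follows from Taylor's formula. In the other two cases it follows from the representation
\begin{equation}\label{eq:g}
U(y)=\frac{\|y\|^2}{2\sigma^2}-g(y),\qquad g\in C^2(\R^d),\qquad \ell:=\sup\|\nabla g\|<\infty .
\end{equation}
In case (iv) this is the hypothesis, with $\sigma=1$. In case (iii), up to an additive constant,
$g(y)=\log\int e^{(\langle y,\zeta\rangle-\|\zeta\|^2/2)/\sigma^2}\rho(\diff\zeta)$.
So $\nabla g(y)$ is an average of $\zeta/\sigma^2$ over the bounded support of $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:transport}]
For $f\in C_c^\infty(\R^d)$, put $\psi(t,x):=f(\Phi_{t,\tau}(x))$. This function is $C^1$ and vanishes outside the compact set $\{(t,\Phi_{\tau,t}(y)):t\in I,\ y\in\operatorname{supp}f\}$, so its derivatives are bounded. It is constant along trajectories, so $\partial_t\psi+\langle\nabla_x\psi,F\rangle=0$. Differentiating under the expectation and conditioning on $\xi_t$, we get
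\[
\frac{\diff}{\diff t}\E\,\psi(t,\xi_t)=\E\big\langle\nabla_x\psi(t,\xi_t),\,\dot\xi_t-F(t,\xi_t)\big\rangle=0 .
\]
Comparing $t=s$ with $t=\tau$ gives $\E f(\Phi_{s,\tau}(\xi_s))=\E f(\xi_\tau)$.
\end{proof}

\section{Proof of the growth estimate}\label{app:growth}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Enlarge $A$ so that $\varphi$ also satisfies the bounds in Assumption \ref{as:env}. In \eqref{eq:q} we have $\partial_\theta z=-y$, $\partial_\theta y=z$ and $\|z\|^2+\|y\|^2=\|x\|^2+\|w\|^2=:r^2$. Hence
\[
q\ge e^{-A(2+r^2)},\qquad q+\|\nabla_xq\|\le A^2e^{-r^2/A},\qquad |\partial_\theta q|\le A^2re^{-r^2/A}.
\]
By dominated convergence, both integrals in \eqref{eq:u} are $C^1$ in $(\theta,x)$. The denominator is positive, so $u$ is $C^1$. Jensen's inequality for the convex function $w\mapsto e^{\|w\|^2/(2A)}$ gives
\[
e^{\|u(\theta,x)\|^2/(2A)}
\le\frac{\int e^{\|w\|^2/(2A)}\,q\,\diff w}{\int q\,\diff w}
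\le\frac{A^2\int e^{-\|w\|^2/(2A)}\,\diff w}{e^{-A(2+\|x\|^2)}\int e^{-A\|w\|^2}\,\diff w}
=Ce^{A\|x\|^2}.
\]
Taking logarithms proves linear growth. Finally, $q(\pi/2,x,w)=\varphi(w)p(x)$ is even in $w$, so $u(\pi/2,x)=0$.
\end{proof}

\section{Proofs of well-posedness}\label{app:wp}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lm:envelope}, we may work under Assumption \ref{as:env}.

\emph{The velocity field.}
For $0<t<1$, differentiating $\sX_t=c_t\sS_{\theta_t}$ gives $\dot\sX_t=\dot c_t\sS_{\theta_t}+c_t\dot\theta_t\sW_{\theta_t}$. Conditioning on $\sX_t=x$, we obtain
\begin{equation}\label{eq:vu}
v(t,x)=\frac{\dot c_t}{c_t}\,x+c_t\dot\theta_t\,u(\theta_t,x/c_t)
=\frac{\dot c_t}{c_t}\,x+c_t\eta_t\,\frac{u(\theta_t,x/c_t)}{\cos\theta_t}.
\end{equation}
Since $u$ is $C^1$ and vanishes at $\theta=\pi/2$, the quotient
\[
\frac{u(\theta,x)}{\cos\theta}=-\frac{\pi/2-\theta}{\cos\theta}\int_0^1(\partial_\theta u)\big(\theta+s(\pi/2-\theta),x\big)\,\diff s
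\]
extends continuously to $[0,\pi/2]\times\R^d$. So the last expression in \eqref{eq:vu} extends continuously to $[0,1]\times\R^d$. Hence the limits in \eqref{eq:v} exist, $v$ is continuous, and \eqref{eq:vu} also holds at $t=0$.

\emph{Existence.}
By Proposition \ref{prop:growth}, $u$ is regular on $[0,\pi/2]$. Let $\Phi$ be its flow, and define the $C^1$ diffeomorphisms
\[
X_t(x):=c_t\,\Phi_{\theta_0,\theta_t}(x/c_0),\qquad 0\le t\le1 .
\]
By the chain rule and \eqref{eq:vu}, the curve $t\mapsto X_t(x)$ solves \eqref{eq:ivp} on $[0,1)$. It is continuous on $[0,1]$, and its derivative tends to $v(1,X_1(x))$ as $t\uparrow1$. It is therefore a $C^1$ solution on $[0,1]$.

\emph{Uniqueness.}
By \eqref{eq:vu}, $v$ is regular on $[0,T]$ for each $T<1$. Two solutions with the same initial point thus agree on $[0,1)$, and by continuity also at $t=1$.

\emph{Marginals.}
By \eqref{eq:u}, Lemma \ref{lm:transport} applies to the process $\sS_\theta$ and the field $u$, since $\|\sW_\theta\|\le\|\sZ\|+\|\sY\|$ is integrable. Hence $X_t(\sX_0)=c_t\Phi_{\theta_0,\theta_t}(\sS_{\theta_0})$ has the law of $c_t\sS_{\theta_t}=\sX_t$.
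\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
On $[0,T]$ we have $a_t\ge a_T>0$. Since $\nu$ has bounded support,
\[
m(t,x):=\E[\sY\mid\sX_t=x]=\frac{\int y\,\varphi((x-b_ty)/a_t)\,\nu(\diff y)}{\int\varphi((x-b_ty)/a_t)\,\nu(\diff y)}
\]
is bounded and $C^1$ on $[0,T]\times\R^d$. So $v=(\dot a_t/a_t)(x-b_tm)+\dot b_tm$ is regular. Apply Lemmas \ref{lm:ode} and \ref{lm:transport} with $F=v$ and $\xi_t=\sX_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reverse}]
The substitution $t\mapsto1-t$ exchanges the two ODEs. The solutions of the reversed one are therefore exactly the curves $t\mapsto X_{1-t}(x')$ with $x'\in\R^d$. Such a curve equals $x$ at time $1-T$ if and only if $x'=X_T^{-1}(x)$. The statement about laws follows from $(X_t)_\#\mu=\Law(\sX_t)$.
\end{proof}

\section{Proof of Lipschitz continuity}\label{app:lip}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
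There are $M,K\ge0$ and $\alpha\in(0,1]$ such that, for all $y,y'$,
\begin{equation}\label{eq:dissip}
\|\nabla^2U(y)-\Id\|\le M,\qquad \langle\nabla U(y)-\nabla U(y'),y-y'\rangle\ge\alpha\|y-y'\|^2-K .
\end{equation}
The first bound is assumed in cases (i) and (iv). In case (iii) it holds because $\nabla^2g(y)$ is the covariance of $\zeta/\sigma^2$ under a probability measure on the support of $\rho$. The second bound holds in case (i) with $\alpha=\min\{1,\kappa\}$ and $K=0$. Under \eqref{eq:g} it holds with $\alpha=\min\{1,1/(2\sigma^2)\}$ and $K=2\sigma^2\ell^2$.

Fix $\theta\in[0,\pi/2]$ and $x\in\R^d$. Let $\sW$ have density proportional to $q(\theta,x,\cdot)$, so that its mean is $u=u(\theta,x)$. With $z$ and $y$ as in \eqref{eq:q}, put
\[
G(w):=-\nabla_w\log q=-z\sin\theta+\nabla U(y)\cos\theta,\qquad
H(w):=-\nabla_x\log q=z\cos\theta+\nabla U(y)\sin\theta .
\]
By \eqref{eq:dissip}, $\langle G(w)-G(w'),w-w'\rangle\ge\alpha\|w-w'\|^2-K$. Also $\nabla H=\sin\theta\cos\theta\,(\nabla^2U(y)-\Id)$ has norm at most $M\sin\theta\cos\theta$. Integration by parts, justified by the Gaussian decay of $q$, gives
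\[
d=\E\langle\sW-u,G(\sW)\rangle=\E\langle\sW-u,G(\sW)-G(u)\rangle\ge\alpha\,\E\|\sW-u\|^2-K .
\]
Differentiating \eqref{eq:u} and using $\E[\sW-u]=0$ again, we find
\[
\|\nabla_xu\|=\big\|\E\big[(\sW-u)(H(\sW)-H(u))^\top\big]\big\|
\le M\sin\theta\cos\theta\;\E\|\sW-u\|^2
\le\Lambda\sin\theta\cos\theta,
\]
where $\Lambda:=M(d+K)/\alpha$.

By \eqref{eq:vu}, $\|\nabla_xv(t,x)\|\le|\dot c_t|/c_t+\Lambda|\eta_t|$ for $t<1$. The right side is bounded, and the resulting Lipschitz bound passes to $t=1$ by continuity. Since $\int_0^{\pi/2}\sin\theta\cos\theta\,\diff\theta=1/2$, Gr\"onwall's inequality shows that $\Phi_{\theta,\theta'}$ is $e^{\Lambda/2}$-Lipschitz for all $\theta,\theta'\in[0,\pi/2]$. The bounds for $X_t=c_t\Phi_{\theta_0,\theta_t}(\cdot/c_0)$ and its inverse follow.
\end{proof}

\end{document}
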